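\documentclass[a4paper,11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.8cm]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\LL}{\mathcal{L}}

\title[Small-time global controllability of the KdV-B equation]{Small-time global exact controllability of the Korteweg--de Vries--Burgers equation on an interval by two Dirichlet controls}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The nonlinear Korteweg--de Vries--Burgers equation is considered on a bounded interval, with controls in the two Dirichlet conditions and a homogeneous Neumann condition at the right endpoint. For every length, and all positive values of the viscosity and the dispersion, it is shown that any $L^2$ state can be driven exactly to any other in any positive time. With the same two controls, the corresponding statement is false for the viscous Burgers equation. The proof uses the viscous attenuation of fast waves, emitted from the boundary, to produce a force inside the domain.
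\end{abstract}

\maketitle

\section{Introduction}

This paper concerns the control of large solutions of the Korteweg--de Vries--Burgers (KdV-B) equation. On the interval $I=(-L,0)$, the initial boundary value problem (IBVP) is
\begin{equation}\label{ibvp}
\begin{cases}
u_t+u_{xxx}-u_{xx}+uu_x=0, & x\in I,\ 0<t<T,\\
u(x,0)=u_0(x), & x\in I,\\
u(-L,t)=f(t),\quad u(0,t)=h(t),\quad u_x(0,t)=0, & 0<t<T,
\end{cases}
\end{equation}
where $f$ and $h$ are the controls. Since $L$ and $T$ are arbitrary, the normalization of the coefficients is no restriction. Indeed, for $\delta,\nu>0$ the function $\frac{\nu^2}{\delta}u\big(\frac{\nu x}{\delta},\frac{\nu^3t}{\delta^2}\big)$ solves
\begin{equation}\label{general}
u_t+\delta u_{xxx}-\nu u_{xx}+uu_x=0 .
\end{equation}

Su and Gardner \cite{SG} obtained \eqref{general} as a model for long waves subject to both dispersion and viscosity. The question addressed here is whether boundary controls alone can join two arbitrary states of this model in an arbitrarily short time.

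If the dispersion is removed, the answer is negative. Guerrero and Imanuvilov \cite{GI} proved that the viscous Burgers equation with two Dirichlet controls is not globally null controllable in small time, and not globally exactly controllable even in large time. The positive small-time results of Chapouly \cite{Ch1}, Marbach \cite{Ma} and Robin \cite{Ro} use an additional force, constant in space, which acts on the whole interval.

If the viscosity is removed, one obtains the KdV equation. Its local exact boundary controllability goes back to Rosier \cite{R97} and Zhang \cite{Zh}, and Glass and Guerrero \cite{GG} proved it with two Dirichlet controls. Obstructions for a single Neumann control were recently found by Zhuo and Liu \cite{ZL}. Chapouly \cite{Ch2} obtained global controllability in small time, again with an additional force on the whole interval.

For the KdV-B equation itself, the results known to us are local or linear. Cerpa, Montoya and Zhang \cite{CMZ} proved local controllability to trajectories with an internal control. Gallego \cite{Ga} studied the linear equation on unbounded domains. Esquivel and Rivas \cite{ER}, whose paper is the starting point of this one, considered the negative half-line with controls at $x=0$. Following Rosier \cite{R00}, they studied for the linear equation the failure of null controllability with bounded energy, and exact controllability by solutions that are only locally square integrable.

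We prove that \eqref{ibvp} is globally exactly controllable in $L^2(I)$, by solutions of finite energy, for all $L,T>0$. Thus any positive amount of dispersion removes the obstructions of \cite{GI}, and no interior force is needed.

The mechanism can be read from the boundary operator of \cite{ER}, which is built from two characteristic roots. At high frequency one of them gives a thin boundary layer. The real part of the other tends to $\frac13$, so it gives a wave $\mu(t)e^{x/3}\cos(kx+k^3t)$ that crosses the interval with an attenuation independent of $k$. As $k\to\infty$, the term $uu_x$ turns this wave into the interior force $-\frac16\mu(t)^2e^{2x/3}$. This is an analogue of Eckart's acoustic streaming \cite{Ec}. The use of fast oscillations to enlarge a set of controls is familiar from Agrachev and Sarychev \cite{AS}.

With this force we follow Coron's return method \cite{Co}, and, as in \cite{Ch1,Ch2}, we use large solutions of the inviscid Burgers equation. There are two new difficulties. First, the force has only one sign and is not constant in space. A single impulse would cancel a flow $Me^{2x/3}$, but the backward characteristics of that flow cross after a distance $\frac32$. We let the force decay like $\sigma/t^2$ with $\sigma$ small, which produces a self-similar flow $W(x)/t$ on an interval of any length. Second, the flow leaves the interval at the endpoint where $u_x$ must vanish. For this reason the last part of the trajectory is obtained by solving the forced KdV-B equation backward from the target.

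The paper is organized as follows. Section 2 fixes the notation and states the results. Sections 3 and 4 contain the linear and nonlinear theory, forward and backward in time. The streaming force is derived in Section 5, and controllability is proved in Section 6. The inviscid profiles and a unique continuation property are left to the appendices.

\section{Notation and main results}

States and controls are real valued. The norm and scalar product of $L^2=L^2(I)$ are $\|\cdot\|$ and $(\cdot,\cdot)$, and $u(t)$ means $u(\cdot,t)$. Unless otherwise stated, $C$ depends only on $L$. We set
$$P:=\partial_t+\partial_x^3-\partial_x^2,\qquad c:=\tfrac23 .$$
For a time interval $J=[a,b]$, let $X=X(J):=C(J;L^2)\cap L^2(J;H^1)$. The inequality $\|u\|_\infty^2\le C\|u\|\|u\|_{H^1}$ gives
\begin{gather}
\|u\|_{L^4(J;L^\infty)}\le C\|u\|_X,\qquad \|(uv)_x\|_{L^1(J;L^2)}\le C|J|^{1/4}\|u\|_X\|v\|_X,\label{bil}\\
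\int_I|z|^3\le \varepsilon\|z_x\|^2+C_\varepsilon\|z\|^{10/3}\qquad (z\in H_0^1,\ \varepsilon>0).\label{GN}
\end{gather}

If $u\in X$ and $Pu\in L^1(J;L^2)$, then $m(t):=\int_a^tu(s)\,ds$ satisfies
\begin{equation}\label{m}
m_{xxx}-m_{xx}=u(a)-u(t)+\int_a^tPu\,ds,
\end{equation}
so $m\in C(J;H^3)$. For $g\in L^2(J)$, we write $u_x(0,\cdot)=g$ if $m_x(0,t)=\int_a^tg$ for all $t\in J$. This is the usual trace when $u\in L^2(J;H^2)$. We use the Banach space
$$Z=Z(J):=\big\{u\in X:\ Pu\in L^1(J;L^2),\ \ u_x(0,\cdot)\in L^2(J),\ \ u(-L,\cdot),u(0,\cdot)\in H^{1/3}(J)\big\}$$
with its natural norm. Its subspace with $u(-L,\cdot)=u(0,\cdot)=0$ is denoted by $Z_0$.

\begin{definition}
Let $\alpha\in L^\infty(J)$, $\alpha\ge0$. An \emph{$\alpha$-trajectory}, or \emph{forced trajectory}, is a function $u\in Z(J)$ such that
\begin{equation}\label{forced}
Pu+uu_x=-\alpha(t)e^{cx},\qquad u_x(0,\cdot)=0 .
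\end{equation}
If $\alpha=0$, it is called a \emph{trajectory}.
\end{definition}

A trajectory is thus a solution of \eqref{ibvp} whose controls are its Dirichlet traces. Forced trajectories can be translated in time. Since $\frac13<\frac12$, they can also be concatenated.

The main results are the following.
\begin{itemize}
\item Global exact boundary controllability in any time.
\begin{theorem}\label{main}
Let $L,T>0$ and $u_0,u_T\in L^2(I)$. There exist $f,h\in H^{1/3}(0,T)$ such that \eqref{ibvp} has a solution $u\in Z([0,T])$, unique in this class, with $u(T)=u_T$. The same holds for equation \eqref{general} with any $\delta,\nu>0$.
\end{theorem}

\item The force in \eqref{forced} can be produced from the boundary.
\begin{theorem}\label{streaming}
Let $U$ be a forced trajectory on $[a,b]$ and let $\varepsilon>0$. There is a trajectory $u$ on $[a,b]$ with $u(a)=U(a)$ and $\|u(b)-U(b)\|<\varepsilon$.
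\end{theorem}

\item Internal control on a circle, from an arbitrary open set.
\begin{corollary}\label{circle}
Let $\T$ be a circle of any length, $\mathcal O\subset\T$ a nonempty open set, $T>0$ and $u_0,u_T\in L^2(\T)$. There exist $F\in L^2(0,T;H^{-1}(\T))$, supported in $\mathcal O\times[0,T]$, and $u\in C([0,T];L^2(\T))\cap L^2(0,T;H^1(\T))$ such that $Pu+uu_x=F$, $u(0)=u_0$ and $u(T)=u_T$.
\end{corollary}
\end{itemize}

The proof gives no estimate of the size of the controls. It uses both endpoints of a bounded interval, and we make no claim about one-sided controls or about the half-line.

\section{Analysis of the linear KdV-B equation}

Let $z$ be regular, with $z(-L,t)=z(0,t)=0$, and let $\phi=e^{-\gamma x}$. Integration by parts gives the weighted identity, of the type used by Kato \cite{Ka},
\begin{equation}\label{id}
\frac{d}{dt}\int_I\phi z^2+(2-3\gamma)\int_I\phi z_x^2=\big[\phi z_x^2\big]_{-L}^{0}+(\gamma^2-\gamma^3)\int_I\phi z^2+2\int_I\phi z\,Pz .
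\end{equation}
The factor $2-3\gamma$ can have either sign, so the equation can be solved in both directions of time.

\subsection{Forward and backward problems}
Let
$$D^*:=\{\varphi\in H^3(I):\ \varphi(-L)=\varphi'(-L)=\varphi(0)=0\}.$$

\begin{lemma}\label{fw}
Let $z_a\in L^2$, $F\in L^1(J;L^2)$ and $g\in L^2(J)$. There is a unique $z\in Z_0$ with $Pz=F$, $z(a)=z_a$ and $z_x(0,\cdot)=g$. It satisfies
$$\|z\|_X\le C\big(\|z_a\|+\|F\|_{L^1(J;L^2)}+\|g\|_{L^2(J)}\big),$$
and \eqref{id} holds with a trace $z_x(-L,\cdot)\in L^2(J)$. Moreover, $z$ is the only element of $L^\infty(J;L^2)$ such that, for a.e.\ $t$ and all $\varphi\in D^*$,
\begin{equation}\label{weak}
(z(t),\varphi)=(z_a,\varphi)+\int_a^t\big[(z,\varphi'''+\varphi'')+(F,\varphi)+g\varphi'(0)\big]ds .
\end{equation}
\end{lemma}

\begin{proof}
Let $A=-\partial_x^3+\partial_x^2$ with domain $\{z\in H^3: z(-L)=z(0)=z'(0)=0\}$. Its adjoint is $\partial_x^3+\partial_x^2$ on $D^*$. Both are dissipative, so $A$ generates a contraction semigroup. For smooth compactly supported data, subtracting $g(t)x(x+L)/L$ yields a classical solution. Identity \eqref{id} with $\gamma=0$ bounds $\|z\|_X$ and $\|z_x(-L,\cdot)\|_{L^2(J)}$ by the data. Existence and \eqref{id} follow by density.

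Every solution in $Z_0$ satisfies \eqref{weak}, as one sees by testing \eqref{m} with $\varphi$. If \eqref{weak} holds with zero data, then $m=\int_a^tz$ belongs to $D(A)$ and $m'=Am$ for a.e.\ $t$. Hence $\|m\|$ is nonincreasing, and $z=0$.
\end{proof}

\begin{lemma}\label{bw}
There is a linear map $(p_b,G)\mapsto p$ from $L^2\times L^1(J;L^2)$ to $X$, of norm at most $C$, such that $Pp=G$, $p(b)=p_b$, $p\in L^2(J;H_0^1)$ and
\begin{equation}\label{bwe}
-\frac{d}{dt}\int_Ie^{-x}p^2+\int_Ie^{-x}p_x^2\le-2\int_Ie^{-x}p\,G .
\end{equation}
\end{lemma}

\begin{proof}
Let $B=\partial_x^3-\partial_x^2$ on $D^*$. Then $2\int_Ie^{-x}p\,Bp=-p'(0)^2-\int_Ie^{-x}(p')^2$, so $B$ is dissipative in $L^2(e^{-x}dx)$. In particular $1-B$ is injective. It is a third order differential operator with three boundary conditions, so it is also onto. Hence $B$ generates a contraction semigroup, which solves the problem in reversed time. For regular data, \eqref{bwe} follows from \eqref{id} with $\gamma=1$. The general case follows by density.
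\end{proof}

\subsection{A backward solution formula with the Neumann condition}
The next operator solves the backward problem with $u_x(0,\cdot)=0$ up to lower order terms. It uses a boundary integral like those of \cite{BSZ,ER}.

\begin{lemma}\label{par}
Let $|J|\le1$. There is a bounded linear operator $\E:L^2\to Z(J)$ such that $v=\E y$ satisfies $\|v\|_X\le C\|y\|$ and
$$v(b)=y,\qquad Pv=-\tfrac13v_x+\tfrac1{27}v,\qquad v_x(0,\cdot)=\tfrac13v(0,\cdot).$$
\end{lemma}

\begin{proof}
By translation and restriction, we may take $J=[-1,0]$. With $v=e^{x/3}q$, the conditions become $q_t+q_{xxx}=0$, $q(\cdot,0)=e^{-x/3}y$ and $q_x(0,\cdot)=0$.

Let $q_1$ solve the Airy equation on $\R$ with $q_1(\cdot,0)=e^{-x/3}y\mathbf 1_I$. The change of variable $\lambda=\xi^3$ in its Fourier representation gives the smoothing estimates \cite{KPV}
$$\sup_x\big(\|\partial_xq_1(x,\cdot)\|_{L^2(\R)}+\|q_1(x,\cdot)\|_{H^{1/3}(J)}\big)\le C\|y\| .$$
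It also shows that $x\mapsto\partial_xq_1(x,\cdot)$ is continuous into $L^2(\R)$. Put $g=\mathbf 1_J\,\partial_xq_1(0,\cdot)$ and $\widehat g(\lambda)=\int ge^{-i\lambda t}dt$. For $x<0$ define
$$q_2(x,t)=\frac1{2\pi}\int_\R e^{i\lambda t}\,\frac{e^{r(\lambda)x}}{r(\lambda)}\,\widehat g(\lambda)\,d\lambda,\qquad r(\lambda)=(-i\lambda)^{1/3},$$
with the principal branch. This is a real solution of the Airy equation.

In the upper half-plane, $r$ and $\widehat g$ are holomorphic, $\operatorname{Re}r\ge\frac{\sqrt3}2|\lambda|^{1/3}$ and $|\widehat g|\le\|g\|_{L^2}$. Cauchy's theorem therefore gives $q_2(\cdot,0)=0$.

By Plancherel's theorem, $\partial_xq_2(x,\cdot)\in L^2(\R)$ and $q_2(x,\cdot)\in H^{1/3}(\R)$ are continuous in $x\le0$, with norms at most $C\|g\|_{L^2}$, and $\partial_xq_2(0,\cdot)=g$. Finally,
$$|q_2(x,t)|\le C\int_0^\infty e^{-\frac{\sqrt3}2\xi|x|}\,\xi\,|\widehat g(\xi^3)|\,d\xi .$$
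The Laplace transform is bounded on $L^2(0,\infty)$, so $\|q_2(t)\|\le C\|g\|_{L^2}$. Continuity in $t$ follows by dominated convergence. Take $q=q_1-q_2$.
\end{proof}

\section{Well-posedness of the nonlinear KdV-B equation}

Controls will be specified as the Dirichlet traces of a reference function $U\in Z(J)$. Given $U$ and $\alpha$, its residuals are
\begin{equation}\label{res}
R:=PU+UU_x+\alpha e^{cx},\qquad g:=U_x(0,\cdot).
\end{equation}

\begin{proposition}\label{guide}
For every $u_a\in L^2$ there is a unique $\alpha$-trajectory $u$ on $J$ with $u(a)=u_a$ and $z:=u-U\in Z_0$. With $E:=\int_Ie^{-x/3}z^2$, it satisfies
\begin{gather}
\frac d{dt}\|z\|^2+2\|z_x\|^2\le g^2-\int_IU_xz^2-2(R,z),\label{e0}\\
E'\le g^2-\int_Ie^{-x/3}\Big(\frac U3+U_x\Big)z^2+C\big(E+E^{5/3}+\|R\|^2\big).\label{e1}
\end{gather}
\end{proposition}

We say that $u$ is \emph{guided by} $U$.

\begin{proof}
The problem for $z$ is $Pz=-R-(Uz+z^2/2)_x$, $z_x(0,\cdot)=-g$. By Lemma \ref{fw} and \eqref{bil}, the contraction principle gives a unique local solution. For fixed $U$ and $\alpha$, its existence time depends only on a bound for the initial $L^2$ norm. For $\phi=e^{-\gamma x}$,
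$$-2\int_I\phi z\Big(Uz+\frac{z^2}2\Big)_x=-\int_I\phi(\gamma U+U_x)z^2-\frac{2\gamma}3\int_I\phi z^3 .$$
Thus \eqref{id} with $\gamma=0$ gives \eqref{e0}. With $\gamma=\frac13$ and \eqref{GN}, it gives \eqref{e1}. Since
$$-\int_IU_xz^2=2\int_IUzz_x\le\|z_x\|^2+\|U\|_\infty^2\|z\|^2,$$
inequality \eqref{e0} bounds $\|z\|$, and the solution exists on all of $J$.
\end{proof}

Taking for $U$ a solution of \eqref{ibvp} proves the uniqueness stated in Theorem \ref{main}. The same argument shows that Lemma \ref{fw} gives existence and uniqueness when $Pz$ is replaced by $Pz+(Uz)_x$ or by $Pz+Uz_x$.

We turn to backward solutions, first for rough final states.

\begin{proposition}\label{rough}
For every $u_T\in L^2$ there are trajectories of arbitrarily short duration that start in $H^1(I)$ and end at $u_T$.
\end{proposition}

\begin{proof}
Let $|J|=\theta\le1$. For $z$ in the unit ball of $X$, put $v=\E(u_T-z(b))$ and $u=v+z$. Let $\Gamma z\in Z_0$ solve
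$$P(\Gamma z)=-Pv-uu_x,\qquad(\Gamma z)_x(0,\cdot)=-\tfrac13v(0,\cdot),\qquad(\Gamma z)(a)=0 .$$
By Lemma \ref{par} and \eqref{bil}, $\|Pv\|_{L^1(J;L^2)}+\|v(0,\cdot)\|_{L^2(J)}\le C\theta^{1/4}\|v\|_X$. Hence $\|\Gamma z\|_X$ and the Lipschitz constant of $\Gamma$ are at most $C\theta^{1/4}(1+\|u_T\|)^2$. For small $\theta$ there is a fixed point, and then $u$ is a trajectory with $u(b)=u_T$. Since $u(t)\in H^1$ for a.e.\ $t$, a restriction of $u$ has the required properties.
\end{proof}

Fix $\chi\in C_c^\infty(I)$ with $\int\chi=1$. An equivalent norm on $H^1(I)$ is given by
$$N(w)^2:=\int_Ie^{-x}w_x^2+(w,\chi)^2 .$$

\begin{proposition}\label{back}
Let $U$ be smooth on $\bar I\times J$ with $U_x(0,\cdot)=0$, let $\alpha\geq0$ be smooth, and let $w_b\in H^1$. On some interval $J'=[a',b]$ there is $w\in C(J';H^1)$ such that $w(b)=w_b$, $U+w$ is an $\alpha$-trajectory, and $N=N(w(t))$ satisfies
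\begin{equation}\label{e2}
-(N^2)'\le C\big(\|U\|_{H^2}+1+N^{4/3}\big)N^2+C\|R\|_{H^1}N .
\end{equation}
The solution can be continued backward in $J$ as long as $N$ remains bounded.
\end{proposition}

\begin{proof}
We solve for $p=w_x$ and $\ell=(w,\chi)$, which together determine $w$. The system is
\begin{align*}
Pp&=G:=-R_x-(U+w)p_x-2U_xp-U_{xx}w-p^2,\\
\ell'&=(w,\chi'''+\chi'')+(Uw+w^2/2,\chi')-(R,\chi),
\end{align*}
where the first equation is solved by Lemma \ref{bw}. The right-hand sides are bounded and Lipschitz on bounded sets, as maps from $X(J')\times C(J')$ to $L^2(J';L^2)\times L^2(J')$. Passing from $L^2$ to $L^1$ in time gains a factor $|J'|^{1/2}$. The contraction principle thus gives a solution, for a time depending only on $U$, $\alpha$ and a bound for $N(w_b)$.

The distribution $Pw+R+(Uw+w^2/2)_x$ has zero $x$-derivative and zero mean against $\chi$, so it vanishes. Moreover, $w_x(0,\cdot)=p(0,\cdot)=0$, and
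$$w\in L^2(J';H^2)\cap H^1(J';H^{-1})\subset H^{1/3}(J';H^1).$$
Hence $U+w$ is an $\alpha$-trajectory. Finally,
$$-2\int_Ie^{-x}p\,G=\int_Ie^{-x}\big[(U+w+3U_x)p^2+p^3+2U_{xx}wp+2R_xp\big].$$
Insert this in \eqref{bwe}, and use \eqref{GN}, $\|w\|_\infty\le CN$ and $N^3\le N^2+N^{10/3}$. Adding the equation for $\ell$, multiplied by $-2\ell$, gives \eqref{e2}.
\end{proof}

\section{The streaming force}

\begin{proof}[Proof of Theorem \ref{streaming}]
Let $U$ be an $\alpha$-trajectory on $J$. The function $e^{ik^3t+rx}$ is annihilated by $P$ when $r^3-r^2+ik^3=0$. By the implicit function theorem applied to $r/k$, two of the roots satisfy
$$r_1=ik+\tfrac13+O(k^{-1}),\qquad r_2=ke^{-i\pi/6}+O(1)\qquad(k\to\infty).$$
Choose uniformly bounded $\mu_k\in C_c^\infty(a,b)$ with $\mu_k\to\sqrt{6\alpha}$ a.e., slowly enough that $|\mu_k'|\le k^{1/2}$. Define
$$\omega_k(x,t):=\mu_k(t)\operatorname{Re}\Big[e^{ik^3t}\Big(e^{r_1x}-\frac{r_1}{r_2}e^{r_2x}\Big)\Big].$$
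Then $\partial_x\omega_k(0,\cdot)=0$. Since $|r_j|\sim k$, we also have $P\omega_k=\partial_x\rho_k$ with $\rho_k$ smooth and $|\rho_k|\le Ck^{-1/2}$.

The functions $\omega_k$ are uniformly bounded, and $\omega_k-\sqrt{6\alpha}\,e^{x/3}\cos(kx+k^3t)\to0$ a.e. Therefore
\begin{equation}\label{wk}
\omega_k\rightharpoonup0,\qquad\omega_k^2\rightharpoonup3\alpha e^{cx}\qquad\text{weakly-$*$ in }L^\infty(I\times J).
\end{equation}

Let $u_k=U+\omega_k+z_k$ be the \emph{unforced} trajectory that starts at $U(a)$ and is guided by $U+\omega_k$. Then $z_k(a)=0$ and $u_k(b)=U(b)+z_k(b)$. The residuals are $g=0$ and $R=\partial_xG_k$, where
$$G_k=\rho_k+U\omega_k+\tfrac12\omega_k^2-\tfrac32\alpha e^{cx}.$$
The sequence $G_k$ is bounded in $L^\infty(J;L^2)$, and it tends weakly to zero by \eqref{wk}. From \eqref{e0},
\begin{equation}\label{zk}
\frac d{dt}\|z_k\|^2+\|\partial_xz_k\|^2\le2\|U+\omega_k\|_\infty^2\|z_k\|^2+2\|G_k\|^2 .
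\end{equation}
So $z_k$ is bounded in $X$. Its equation is
$$Pz_k=-\partial_x\big((U+\omega_k)z_k+\tfrac12z_k^2+G_k\big),$$
so $\partial_tz_k$ is bounded in $L^2(J;H^{-2})$. By the Aubin--Lions lemma, a subsequence converges in $L^2(I\times J)$, and in $L^2(I)$ for a.e.\ $t$, to some $z\in L^\infty(J;L^2)\cap L^2(J;H_0^1)$. In particular $\omega_kz_k\rightharpoonup0$.

In \eqref{weak}, move the derivative in the source onto $\varphi\in D^*\subset H_0^1$, and pass to the limit. We find that $z$ satisfies \eqref{weak} with $z_a=0$, $g=0$ and $F=-(Uz+z^2/2)_x\in L^1(J;L^2)$. By Lemma \ref{fw}, $z\in Z_0$, and $U+z$ is an $\alpha$-trajectory starting at $U(a)$. The uniqueness in Proposition \ref{guide} gives $z=0$.

The right-hand side of \eqref{zk} is bounded by an integrable function $H(t)$ independent of $k$. Along the subsequence, $\limsup\|z_k(b)\|^2\le\int_t^bH$ for a.e.\ $t$. Letting $t\to b$ gives $z_k(b)\to0$.
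\end{proof}

\section{Controllability}

Two further statements are needed. The first is global and approximate, and concerns the forced equation.

\begin{proposition}\label{approx}
Let $T,\varepsilon>0$, $u_0\in L^2$ and $u_1\in H^1$. There is a forced trajectory $u$ on $[0,T]$ with $u(0)=u_0$ and $\|u(T)-u_1\|<\varepsilon$.
\end{proposition}

The second is local and exact.

\begin{proposition}\label{local}
Let $|J|\le1$ and let $U\in C(J;H^1)$ be a trajectory. Every state in some $L^2$ neighborhood of $U(a)$ is joined to $U(b)$ by a trajectory on $J$.
\end{proposition}

\subsection{Proof of the main control results}

\begin{proof}[Proof of Theorem \ref{main}]
By Proposition \ref{rough}, some $u_2\in H^1$ is joined to $u_T$ by a trajectory of duration $\theta_2<T/3$. Proposition \ref{back}, with $U=0$ and $\alpha=0$, gives a trajectory of duration $\theta_1<\min(1,T/3)$, continuous in $H^1$, from some $u_1$ to $u_2$. By Proposition \ref{local}, all states near $u_1$ can be driven to $u_2$ in time $\theta_1$. By Proposition \ref{approx} and Theorem \ref{streaming}, one of these states is reached from $u_0$ by a trajectory of duration $T-\theta_1-\theta_2$. Concatenate the three trajectories. The statement for \eqref{general} follows by scaling.
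\end{proof}

\begin{proof}[Proof of Corollary \ref{circle}]
Identify with $I$ a proper open arc containing $\T\setminus\mathcal O$. Let $\psi\in C_c^\infty(I)$ be equal to $1$ near $\T\setminus\mathcal O$. Let $v$ be a trajectory from $u_0|_I$ to $u_T|_I$, and set
$$y(t)=\Big(1-\frac tT\Big)e^{t(\partial_x^2-\partial_x^3)}u_0+\frac tT\,e^{(T-t)(\partial_x^2+\partial_x^3)}u_T\qquad\text{on }\T .$$
Then $y\in C([0,T];L^2(\T))\cap L^2(0,T;H^1(\T))$ and $Py\in L^2(0,T;H^{-1}(\T))$. Put $u=\psi v+(1-\psi)y$. The commutator $[P,\psi]$ has order two, so $F:=Pu+uu_x$ belongs to $L^2(0,T;H^{-1}(\T))$. It vanishes near $\T\setminus\mathcal O$.
\end{proof}

\subsection{Approximate controllability: proof of Proposition \ref{approx}}
We use two solutions of the forced inviscid equation, which are constructed in Appendix \ref{A}.

\begin{lemma}\label{profile}
For $0<\sigma\le1$ there is $W\in C^\infty(\bar I)$ such that
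\begin{gather*}
-W+WW'=-\sigma e^{cx},\qquad W'(0)=0,\qquad W\ge\sigma e^{-cL},\qquad W'\ge0,\\
\|W\|_{H^1}\le C\sigma,\qquad\|W\|_{H^2}\le C\sigma^{1/2},\qquad\|W\|_{H^4}\le C\sigma^{-2}.
\end{gather*}
\end{lemma}

\begin{lemma}\label{transition}
For each such $\sigma$ there are $S,b_0>0$ and smooth functions $V$ on $\bar I\times[0,S]$ and $\alpha_0\ge0$ on $[0,S]$ such that
$$V_s+VV_x=-\alpha_0(s)e^{cx},\qquad V_x(0,\cdot)=0,\qquad V(\cdot,0)=1,\qquad V(\cdot,S)=b_0W .$$
\end{lemma}

Thus $W(x)/t$ solves the inviscid equation with $\alpha=\sigma/t^2$. We first show that the target lies on a forced trajectory that differs from $W/t$ by only a small power of $1/t$. Put $\eta:=1/35$.

\begin{claim}\label{c1}
Let $\sigma$ be sufficiently small, depending on $L$ and $u_1$, and let $\tau=\sigma^3$. There is $w\in C((0,\tau];H^1)$ such that $\bar u:=W/t+w$ is a $\sigma t^{-2}$-trajectory on every $[t_0,\tau]$ with $t_0>0$, and
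$$\bar u(\tau)=u_1,\qquad\|w(t)\|_{H^1}\le C\sigma^{-2}(\tau/t)^{\eta/2}.$$
\end{claim}

\begin{proof}
Apply Proposition \ref{back} with $U=W/t$, $\alpha=\sigma/t^2$ and $w(\tau)=u_1-W/\tau$. Here $R=(W'''-W'')/t$, so \eqref{e2} and Lemma \ref{profile} give
$$-(N^2)'\le C\Big(\frac{\sigma^{1/2}}t+1+N^{4/3}\Big)N^2+\frac{C\sigma^{-2}}tN .$$
Let $Y=N^2+\Lambda^2\sigma^{-4}$ with $\Lambda\ge1$, so that $Y\ge1$ and $\sigma^{-2}N\le Y/\Lambda$. Fix $\Lambda$ large, depending only on $L$. For small $\sigma$,
$$-Y'\le\Big(\frac\eta t+CY^{2/3}\Big)Y .$$
If $\|u_1\|_{H^1}\le\sigma^{-2}$, then $Y(\tau)\le C_1\sigma^{-4}$ with $C_1=C_1(L)$. On any interval $[t_0,\tau]$ where $Y\le2C_1\sigma^{-4}(\tau/t)^\eta$, we have
$$\int_{t_0}^\tau Y^{2/3}dt\le C\sigma^{-8/3}\tau=C\sigma^{1/3}.$$
For small $\sigma$, Gronwall's inequality then improves the factor $2$ to $\frac32$. By continuity, the solution exists and obeys this bound on all of $(0,\tau]$.
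\end{proof}

Fix $\sigma$ as in Claim \ref{c1} with $\tau\le T_0:=T/4$. In the rest of this subsection, constants may depend on $L$, $T$, $\sigma$, $u_0$ and $u_1$, but not on the parameters $M$, $t_*$ and $t_0$.

\begin{claim}\label{c2}
For all sufficiently small $t_*>0$, there is a forced trajectory of duration $T-\tau+t_*$ from $u_0$ to a state $u_*$ with $\|u_*-W/t_*\|\le C$.
\end{claim}

\begin{proof}
Let $M=(b_0t_*)^{-1}$, which is large. We apply Proposition \ref{guide} three times.

\emph{Step 1: acceleration.} Put $\theta=T_0-t$. Take $\alpha=0$ and $U=(M^{1/3}-x)/\theta$, from $t=0$ until $\theta=M^{-2/3}$. Then $R=0$ and $g=U_x=-1/\theta$, so \eqref{e0} gives
$$\frac d{dt}\big(\theta\|z\|^2\big)\le\frac1\theta .$$
Initially $\|z\|^2\le CM^{2/3}$. At the end of the step, therefore, $\|z\|^2\le CM^{4/3}$ and $U=M-M^{2/3}x$. Hence $\|u-M\|^2\le CM^{4/3}$.

\emph{Step 2: relaxation.} Take $\alpha=0$ and $U=M$. By \eqref{e1},
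$$E'\le\Big(-\frac M3+C+CE^{2/3}\Big)E .$$
Initially $E^{2/3}\le CM^{8/9}$. For large $M$, it follows that $E'\le-ME/4$ throughout the step. After any time at least $T_0$, we have $\|u-M\|\le1$.

\emph{Step 3: change of profile.} Restart the clock, and take $U=MV(x,Mt)$ and $\alpha=M^2\alpha_0(Mt)$ for $0\le t\le S/M$. Then $g=0$ and $R=M(V_{xxx}-V_{xx})$, so \eqref{e0} gives
$$\frac d{dt}\|z\|^2\le CM(\|z\|^2+1).$$
At the end, $\|z\|\le C$ and $U=Mb_0W=W/t_*$.

For large $M$, Steps 1 and 3 each last at most $T_0$, while $T-\tau+t_*\ge3T_0$. We give the remaining time to Step 2.
\end{proof}

It remains to connect the two pieces.

\begin{claim}\label{c3}
There is $\kappa>0$ with the following property. If $t_0$ is small and $t_*/t_0$ is small, some $\sigma t^{-2}$-trajectory $u$ on $[t_*,t_0]$ satisfies $u(t_*)=u_*$ and
\begin{equation}\label{match}
\|u(t_0)-\bar u(t_0)\|^2\le C(t_*/t_0)^\kappa+Ct_0^{\eta}.
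\end{equation}
\end{claim}

\begin{proof}
Let $W_1=(W'-W'')/W$ and $y=w(t_0)-W_1$, so that $\|y\|_{H^1}\le Ct_0^{-\eta/2}$. Put $\varrho=t_0^{2\eta}$, and let $\zeta_0\in C_c^\infty(I)$ be the mollification at scale $\varrho$ of $y\mathbf 1_{(-L+2\varrho,-2\varrho)}$. Since $H^1\subset C^{1/2}(\bar I)$,
\begin{equation}\label{moll}
\|\zeta_0-y\|\le C\varrho^{1/2}\|y\|_{H^1}\le Ct_0^{\eta/2},\qquad\|\zeta_0\|_{H^3}\le C\varrho^{-3}\|y\|\le CK,
\end{equation}
where $K:=t_0^{-7\eta}=t_0^{-1/5}$.

We let the flow $W/t$ carry $\zeta_0$ in from the left endpoint. Put $\xi(x)=\int_0^xW^{-1}$, and define $\Theta\in C_c^\infty(\xi(-L),0)$ by $\Theta\circ\xi=W\zeta_0$. For $0<t\le t_0$, set
$$\zeta(x,t)=\frac{\Theta\big(\xi(x)+\log(t_0/t)\big)}{W(x)} .$$
Then $\zeta_t+(W\zeta)_x/t=0$, $\zeta(t_0)=\zeta_0$ and $\|\zeta(t)\|_{H^3}\le CK$. Moreover, $\zeta$ vanishes near $x=0$, and $\zeta(t_*)=0$ provided $t_*\le e^{\xi(-L)}t_0$.

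Let $\psi=W_1+\zeta$. Let $u$ start at $u_*$ and be guided by $U=W/t+\psi$, with $\alpha=\sigma/t^2$. The equation for $W$ cancels the terms of order $t^{-2}$ in \eqref{res}. The equations for $W_1$ and $\zeta$ cancel the remaining terms that contain $W$. This leaves
$$R=\psi_{xxx}-\psi_{xx}+\psi\psi_x,\qquad\|R\|\le CK^2,\qquad g=W_1'(0).$$
With $\kappa=\sigma e^{-cL}/6$, Lemma \ref{profile} gives $U/3+U_x\ge2\kappa/t-CK$. By \eqref{e1},
$$E'\le\Big(-\frac{2\kappa}t+CK+CE^{2/3}\Big)E+CK^4 .$$
By Claim \ref{c2}, $E(t_*)\le E_0$, with $E_0$ independent of $t_*$ and $t_0$. For small $t_0$, the bracket is at most $-\kappa/t$ as long as $E\le E_0+1$. Then
$$E(t)\le E_0(t_*/t)^\kappa+CK^4t_0=E_0(t_*/t)^\kappa+Ct_0^{1/5}.$$
For small $t_0$ the right-hand side is less than $E_0+1$, so the estimate holds up to $t_0$. Since $U(t_0)-\bar u(t_0)=\zeta_0-y$, inequality \eqref{match} follows from \eqref{moll}.
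\end{proof}

To finish, continue $u$ on $[t_0,\tau]$ as the $\sigma t^{-2}$-trajectory guided by $\bar u$. Now $R=0$ and $g=0$. Since $W'\ge0$, inequality \eqref{e0} gives
$$\frac d{dt}\|z\|^2\le-2\|z_x\|^2+2\int_Iwzz_x\le\frac12\|w\|_\infty^2\|z\|^2\le Ct^{-\eta}\|z\|^2 .$$
The function $t^{-\eta}$ is integrable on $(0,\tau)$. Hence $\|u(\tau)-u_1\|\le C\|u(t_0)-\bar u(t_0)\|$, uniformly in $t_0$. By \eqref{match}, this is less than $\varepsilon$ if we choose first $t_0$ and then $t_*$ small. The total duration is $(T-\tau+t_*)+(\tau-t_*)=T$, and the force is bounded because $t_*>0$. This proves Proposition \ref{approx}.\qed

\subsection{Local exact controllability: proof of Proposition \ref{local}}
We use compactness and uniqueness, in the spirit of \cite{R97,Zh}. Let $\LL z=Pz+(Uz)_x$, and consider the linear space
$$\mathcal R=\{z(b):\ z\in Z,\ \LL z=0,\ z(a)=0,\ z_x(0,\cdot)=0\}\subset L^2 .$$

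\emph{The space $\mathcal R$ is closed.} Let $\vartheta(t)=(t-a)/(b-a)$. For $y\in L^2$, put $v=\vartheta\,\E y$, and let $z\in Z_0$ solve
$$\LL z=-\LL v,\qquad z_x(0,\cdot)=-\tfrac13v(0,\cdot),\qquad z(a)=0 .$$
Set $\mathcal Ky=z(b)$. The function $v+z$ shows that $y+\mathcal Ky\in\mathcal R$. By Lemma \ref{par},
$$\LL v=\vartheta'\,\E y+\tfrac1{27}v+\big((U-\tfrac13)v\big)_x .$$
Since $U$ is bounded, \eqref{id} with $\gamma=0$ gives
$$\|\mathcal Ky\|\le C_{U,J}\big(\|\E y\|_{L^2(I\times J)}+\|(\E y)(0,\cdot)\|_{L^2(J)}\big).$$
The two maps of $y$ on the right are compact, by the Aubin--Lions lemma and the compact embedding $H^{1/3}(J)\subset L^2(J)$. So $\mathcal K$ is compact. Thus $\mathcal R$ contains the range of $1+\mathcal K$, which is closed and has finite codimension. Hence $\mathcal R$ is closed.

\emph{The space $\mathcal R$ is dense.} Let $\varphi_b\perp\mathcal R$. The reflection $(x,t)\mapsto(-L-x,a+b-t)$ and the forward theory give a solution $\varphi\in X$ of
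\begin{equation}\label{adj}
\varphi_t+\varphi_{xxx}+\varphi_{xx}+U\varphi_x=0,
\end{equation}
with $\varphi(b)=\varphi_b$ and the boundary conditions of $D^*$. For $z\in Z_0$ with $z(a)=0$ and $z_x(0,\cdot)=0$, the duality between the semigroups of $A$ and $A^*$ gives
$$(z(b),\varphi_b)=\int_J\big[(Pz,\varphi)-(z,U\varphi_x)\big]dt=\int_J(\LL z,\varphi)\,dt .$$
Given $\psi\in C_c^\infty((-\infty,0)\times(a,b))$, take such a $z$ with $\LL z=\LL\psi$ in $I\times J$. The function $z-\psi$ shows that $z(b)\in\mathcal R$. Therefore $\int_J(\LL\psi,\varphi)\,dt=0$.

Extend $\varphi$ by zero and $U$ by $U(-L,t)$ for $x<-L$. We have shown that \eqref{adj} then holds in $(-\infty,0)\times(a,b)$. Lemma \ref{ucp} gives $\varphi=0$, so $\varphi_b=0$.

\emph{The nonlinear problem.} We now know that $\mathcal R=L^2$. By \eqref{bil}, the map
$$u\mapsto\big(Pu+uu_x,\ u(a),\ u(b)\big)$$
is smooth from the Banach space $\{u\in Z: u_x(0,\cdot)=0\}$ to $L^1(J;L^2)\times L^2\times L^2$. Its derivative at $U$ is $z\mapsto(\LL z,z(a),z(b))$. This is onto: the first two components are attained by solving the forward problem, and the third is then corrected because $\mathcal R=L^2$.

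By Graves' theorem \cite{Gr}, if a $C^1$ map between Banach spaces has a surjective derivative at a point, its range contains a neighborhood of the value at that point. Here the range contains $(0,u_a,U(b))$ for all $u_a$ near $U(a)$.\qed

\appendix

\section{The inviscid profiles}\label{A}

For a continuous coefficient $n\ge0$, consider the equation
\begin{equation}\label{ode}
\Psi'=n(x)\big(1-e^{cx}/\Psi\big),\qquad\Psi(0)=1,
\end{equation}
solved in the direction of decreasing $x$. In that direction, $1$ is a supersolution and $e^{cx}$ is a subsolution. So the solution exists on $\bar I$, with $e^{cx}\le\Psi\le1$ and $\Psi'\ge0$.

\begin{proof}[Proof of Lemma \ref{profile}]
Let $\Phi$ solve \eqref{ode} with $n=1/\sigma$, and put $W=\sigma\Phi$. Only the norm bounds remain to be checked. Differentiation gives
\begin{equation}\label{phi2}
\sigma\Phi''=-qd,\qquad q:=e^{cx}\Phi^{-2}\in[e^{-cL},e^{cL}],\qquad d:=c\Phi-\Phi' .
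\end{equation}
Regard this as an equation for $\Phi'$, with $\Phi'(0)=0$. The constant $c$ is a supersolution for decreasing $x$, so $0\le\Phi'\le c$. This gives the $H^1$ bound.

Next, $d'=qd/\sigma+c\Phi'$ and $d(0)=c$. By variation of constants,
$$|d(x)|\le\exp\big(-e^{-cL}|x|/\sigma\big)+e^{cL}\sigma .$$
Hence $\|W''\|=\|qd\|\le C\sigma^{1/2}$.

Finally, $qd$ is a smooth function of $(x,\Phi,\Phi')$, and these variables stay in a fixed compact set with $\Phi>0$. Successive differentiation of \eqref{phi2} gives $|\Phi^{(j)}|\le C\sigma^{1-j}$ for $j=2,3,4$. This gives the $H^4$ bound.
\end{proof}

\begin{proof}[Proof of Lemma \ref{transition}]
Let $n\in C^\infty(\R)$ be nonnegative, with $n=0$ on $(-\infty,0]$ and $n=1/\sigma$ on $[1,\infty)$. For $0<\epsilon\le1$ and $r_0\in\R$, solve on $\bar I$ the system
$$\frac{dr}{dx}=\frac\epsilon\Psi,\qquad\frac{d\Psi}{dx}=n(r)\Big(1-\frac{e^{cx}}\Psi\Big),\qquad(r,\Psi)|_{x=0}=(r_0,1).$$
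As in \eqref{ode}, $e^{cx}\le\Psi\le1$. Hence $0\le r_0-r\le\epsilon Le^{cL}$. The variational system has coefficients bounded uniformly in $r_0$ and $\epsilon$, so $\partial r/\partial r_0=1+O(\epsilon)$.

Fix $\epsilon$ so small that $r_0-r\le1$ and $(x,r_0)\mapsto(x,r)$ is a diffeomorphism of $\bar I\times\R$. As a function of $(x,r)$, $\Psi$ is smooth and satisfies
$$\epsilon\Psi_r+\Psi\Psi_x=n(r)(\Psi-e^{cx}),\qquad\Psi(0,r)=1 .$$
In particular $\Psi_x(0,r)=0$. The characteristic from $(x,-1)$ to $\{x=0\}$ stays in $\{r\le0\}$, and the one from $(x,1)$ stays in $\{r\ge1\}$. So $\Psi(\cdot,-1)=1$ and $\Psi(\cdot,1)=\Phi$.

Put $\beta(r)=\exp\big(-\epsilon^{-1}\int_{-1}^rn\big)$, and let $r(s)$ solve $r'=\epsilon\beta(r)$, $r(0)=-1$. It reaches $1$ at a finite time $S$. The function $V(x,s)=\beta(r(s))\Psi(x,r(s))$ satisfies
$$V_s+VV_x=\beta^2\big(-n\Psi+\epsilon\Psi_r+\Psi\Psi_x\big)=-n\beta^2e^{cx}.$$
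The lemma follows with $\alpha_0=(n\beta^2)\circ r$ and $b_0=\beta(1)/\sigma$.
\end{proof}

\section{Unique continuation}

We use the following consequence of the theorem of Saut and Scheurer \cite{SS}. Let $I'$ be an open interval, and let $\varphi\in L^2_{loc}(a,b;H^3_{loc}(I'))$ solve
$$\varphi_t+\varphi_{xxx}+\sum_{j\le2}a_j\partial_x^j\varphi=0$$
with bounded coefficients $a_j(x,t)$. If $\varphi$ vanishes on $I''\times(a,b)$ for some nonempty open interval $I''\subset I'$, then $\varphi=0$.

\begin{lemma}\label{ucp}
Let $I'=(-L-1,0)$ and $U\in L^\infty(a,b;H^1(I'))$. If $\varphi\in L^2(a,b;H^1(I'))$ solves \eqref{adj} in $I'\times(a,b)$ and vanishes for $x<-L$, then $\varphi=0$.
\end{lemma}

\begin{proof}
It suffices to show that $\varphi\in L^2_{loc}(a,b;H^3_{loc})$. Suppose that $\varphi\in L^2_{loc}(a,b;H^j_{loc})$ with $j\in\{1,2\}$. Let $y$ and $H$ be the mollifications in $x$ of $\partial_x^j\varphi$ and $-\partial_x^{j-1}(U\varphi_x)$. They are bounded in $L^2_{loc}$, uniformly in the mollification parameter, and $y_t+y_{xxx}+y_{xx}=H_x$.

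Let $0\le\vartheta\in C_c^\infty(a,b)$, and let $\psi(x)\ge0$ be smooth, nonincreasing and zero near $x=0$. Multiply the equation by $2\vartheta\psi y$. Since $y$ vanishes near $x=-L-1$, there are no boundary terms, and
$$\iint\vartheta(2\psi-3\psi')y_x^2=\iint\big(\vartheta\psi''-\vartheta\psi'''-\vartheta'\psi\big)y^2+2\iint\vartheta H(\psi y)_x .$$
As $\psi'\le0$, Young's inequality bounds $\iint\vartheta\psi y_x^2$ uniformly. Hence $\varphi\in L^2_{loc}(a,b;H^{j+1}_{loc})$. Apply this with $j=1$ and then with $j=2$.
\end{proof}

\end{document}
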